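\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{assu}{Assumption}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{\Large\bf An Elementary Proof of Smoothness of the Value Function under Consumption-Wealth Utility and a Borrowing Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Tian and Zhu that the value function of a consumption-investment problem with consumption-wealth utility and a borrowing constraint is $C^2$ and yields optimal feedback controls. The utility is continuous, nonnegative, concave, strictly concave in consumption and of sublinear power growth. The discount rate satisfies Merton's finiteness condition, and the concave borrowing limit $g$ is bounded away from zero. The proof uses no dynamic programming principle, viscosity solutions, duality or free boundary analysis. The original theorem also asserts uniqueness among all concave classical solutions of the HJB equation that vanish at zero. We show that this clause is false in general. It holds if and only if $\delta>r+(\mu-r)g'(\infty)$, where $\delta$ is the discount rate, $r$ the interest rate and $\mu$ the expected stock return. In all cases uniqueness holds under a growth condition that the value function satisfies.
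\end{abstract}

\section{Introduction}

In the portfolio problem of Merton (1971), the optimal policy is expressed through the first two derivatives of the value function. When no closed form is available, the existence of these derivatives has to be proved. The obstacle is that the investor may hold no stock, so the Hamilton-Jacobi-Bellman (HJB) equation is degenerate. Zariphopoulou (1994) treats utility of consumption under a borrowing constraint by viscosity methods. Federico, Gassiat, and Gozzi (2015) treat utility of consumption and wealth, without such a constraint, by duality. Strulovici and Szydlowski (2015) treat general one-dimensional problems with compact control sets and volatility bounded away from zero.

Tian and Zhu (2022, Theorem 1) allow both a consumption-wealth utility and a general borrowing constraint. Their proof starts from a viscosity characterization, for which they refer to the argument of Zariphopoulou (1994). It then divides the wealth axis into a constrained and an unconstrained region. Elliptic regularity theory handles the first region. A $C^1$ argument and the dual transformation of Xu and Yi (2016) handle the second. Two smooth-fit arguments join the regions, and a verification argument ends the proof. Recent work on recursive utility, such as Tian, Tian, Zhou, and Zhu (2025), follows a similar route.

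This paper has two results. The first, Theorem \ref{thm:main}, gives the smoothness of the value function and the optimality of the feedback controls under hypotheses implied by those of Tian and Zhu. We require the investor to hold at least $1/n$ in the stock, cap consumption, and solve the resulting ordinary differential equation by shooting. We then show that, on each compact interval of positive wealth, these artificial bounds stop binding when $n$ is large. The reason is simple. If the optimal stock position tended to zero at some $x_0$, the concave limit $W$ would satisfy $-W''(x)\ge \mathrm{const}/|x-x_0|$ on one side of $x_0$. But the second derivative of a concave function is locally integrable. This one observation replaces the analysis of both regions and of their common boundary.

The second result, Theorem \ref{thm:unique}, concerns the remaining clause of their theorem: that the value function is the only concave classical solution vanishing at zero. This clause cannot be proved as stated, because Section \ref{sec:examples} gives an explicit counterexample under their assumptions. We determine exactly when it is true and prove it in all those cases. Theorem \ref{thm:main} contains a version that is always true.

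Several ingredients are borrowed. The plan of showing that the equation is locally nondegenerate along its solution is that of Zariphopoulou (1994). Solving a nondegenerate Bellman equation for the second derivative, and treating it as a boundary value problem, is the method of Strulovici and Szydlowski (2015); see also Krylov (1980, Chapter 1). Our proof of concavity is a one-dimensional form of the envelope argument of Alvarez, Lasry, and Lions (1997). The verification uses a small addition to wealth, as in Davis and Norman (1990) and Herdegen, Hobson, and Jerome (2021), and the removal of drift of Zvonkin (1974). Hosoya (2022) exhibits multiple classical solutions of HJB equations in deterministic growth models. We have not found the integrability argument or the criterion of Theorem \ref{thm:unique} in earlier work. No theorem from the works above is used in our proofs, which need only textbook facts on concave functions, Lipschitz differential equations and It\^o calculus.

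Section \ref{sec:model} describes the model. Section \ref{sec:smooth} states the smoothness theorem and explains its proof. Section \ref{sec:unique} characterizes uniqueness, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Model Setup}\label{sec:model}

A bond earns interest at rate $r\ge0$. A stock follows a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$ with its augmented filtration. Write $\beta=\mu-r$. An investor who consumes at rate $c_t$ and holds the amount $\pi_t$ in the stock has wealth
\begin{equation}\label{eq:wealth}
dX_t=(\beta\pi_t+rX_t-c_t)\,dt+\sigma\pi_t\,dB_t,\qquad X_0=x\ge0 .
\end{equation}
The borrowing limit is a nondecreasing, concave, Lipschitz function $g:[0,\infty)\to[L,\infty)$, where $L>0$. Let $\cA(x)$ be the set of progressively measurable pairs $(c,\pi)$ such that, for all $t$, almost surely,
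\[
c_t\ge0,\qquad \int_0^t(c_s+\pi_s^2)\,ds<\infty,\qquad X_t\ge0,\qquad \pi_t\le g(X_t).
\]
The value function is
\[
V(x)=\sup_{(c,\pi)\in\cA(x)}\E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt .
\]
For $0<\nu<1$ put
\[
\rho(\nu)=r\nu+\frac{\beta^2\nu}{2\sigma^2(1-\nu)} .
\]

\begin{assu}\label{assu}
\begin{enumerate}
\item $f:[0,\infty)^2\to[0,\infty)$ is continuous and concave, and $f(0,0)=0$.
\item For each $x>0$, the function $f(\cdot,x)$ is strictly concave.
\item There are $M>0$ and $\gamma\in(0,1)$ with $f(c,x)\le M(1+c^\gamma+x^\gamma)$ and $\delta>\rho(\gamma)$.
\end{enumerate}
\end{assu}

These conditions follow from the standing assumptions of Tian and Zhu (2022).\footnote{They also impose Inada conditions and a negative definite Hessian. Since the Inada conditions make the gradient infinite at the origin, their smoothness assumption is read as saying that $f$ is continuous on the closed quadrant and $C^2$ in its interior.} A nonnegative concave function on $[0,\infty)$ is nondecreasing. Hence $f$ is nondecreasing in each variable, and strictly increasing in $c$ when $x>0$. Since $\rho$ increases from $0$ to $\infty$, there is a unique
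\[
\alpha\in(\gamma,1)\quad\text{with}\quad\rho(\alpha)=\delta .
\]

For $x,\zeta>0$, let $I(x,\zeta)$ be the maximizer of $f(c,x)-c\zeta$ over $c\ge0$. It exists, is unique and is locally bounded in $(x,\zeta)$, so it is continuous. Whenever the equation $\frac{\partial f}{\partial c}(c,x)=\zeta$ has a root, that root is $I(x,\zeta)$, in agreement with the definition of Tian and Zhu.

\section{Smoothness Property of the Value Function}\label{sec:smooth}

Let $\cS$ be the set of concave functions $U\in C^2((0,\infty))\cap C([0,\infty))$ with $U(0)=0$ that satisfy, for all $x>0$,
\begin{equation}\label{eq:HJB}
\delta U=\max_{\pi\le g(x)}\Big[\beta\pi U'+\tfrac12\sigma^2\pi^2U''\Big]+\max_{c\ge0}\big[f(c,x)-cU'\big]+rxU' .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{assu}, the following hold.
\begin{enumerate}
\item[(a)] $V\in\cS$. Moreover $V'>0>V''$ on $(0,\infty)$, and $V(x)=O(x^\gamma)$ as $x\to\infty$.
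\item[(b)] Let $c^*(0)=\pi^*(0)=0$ and
\[
c^*(x)=I(x,V'(x)),\qquad \pi^*(x)=\min\Big(-\frac{\beta V'(x)}{\sigma^2V''(x)},\,g(x)\Big),\qquad x>0 .
\]
With these feedback controls, (\ref{eq:wealth}) has a strong solution for every initial wealth, and the resulting strategy is admissible and optimal.
\item[(c)] $V$ is the smallest element of $\cS$, and the only one that is $o(x^\alpha)$ as $x\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix, and it has three parts. \emph{First}, we solve truncated equations on the intervals $[0,n]$. Their solutions are concave and increase to a concave function $W$. \emph{Second}, we show that the truncation is eventually inactive on compact subsets of $(0,\infty)$. There the approximations all solve one fixed equation $w''=F(x,w,w')$ with $F$ continuous, so $W$ solves it too and is $C^2$. \emph{Third}, It\^o's formula shows that $W=V$.

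The second part rests on the strict inequality
\begin{equation}\label{eq:key}
\delta W(x_0)>f(c,x_0)+(rx_0-c)\,q
\end{equation}
for all $x_0>0$, all $c\ge0$ and all supergradients $q$ of $W$ at $x_0$. It says that holding no stock is never optimal. If it failed, then on one side of $x_0$ the loss from consuming $c$ and holding no stock would be $O(|x-x_0|)$, because $W'$ is monotone. A stock position of order $|x-x_0|$ would more than recover this loss, unless $-W''$ were at least of order $1/|x-x_0|$. This argument does not need to know that $W$ is $C^1$, or where the borrowing constraint binds.

\section{Characterization of Uniqueness}\label{sec:unique}

Whether the growth condition in Theorem \ref{thm:main}(c) can be dropped depends on the leverage available at large wealth,
\[
\kappa=g'(\infty)=\lim_{x\to\infty}g(x)/x\in[0,\infty).
\]

\begin{theorem}\label{thm:unique}
Under Assumption \ref{assu}, $\cS=\{V\}$ if and only if $\delta>r+\beta\kappa$. If $\delta\le r+\beta\kappa$, then for every $A>V(1)$ there is $U\in\cS$ with $U(1)=A$.
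\end{theorem}

The number $r+\beta\kappa$ is the largest expected rate of return open to a very rich investor. A concave function may grow linearly, so concavity is a sufficient growth condition only when discounting exceeds this rate. Step 6 of the proof in Tian and Zhu (2022) deduces the transversality condition from concavity alone, and this is where a restriction is needed.

\section{Examples and Implications}\label{sec:examples}

\subsection{Standard specifications}

Let $0<R<1$ and $\delta>\rho(1-R)$. Assumption \ref{assu} holds with $\gamma=1-R$ for the time-separable, additive and multiplicative utilities
\[
\frac{c^{1-R}}{1-R},\qquad \frac{a\,c^{1-R}+b\,x^{1-R}}{1-R},\qquad \frac{(c^ax^b)^{1-R}}{1-R},
\]
where $a,b>0$, and $a+b<1$ in the last case. Theorem \ref{thm:main} therefore applies to each. For a constant limit $g\equiv L$, uniqueness in all of $\cS$ holds exactly when $\delta>r$.

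\subsection{An explicit second solution}

Take $r=3$, $\mu=4$, $\sigma=1$, $\delta=3$ and $g(x)=3x+1$. Let $z=z(x)\ge0$ solve $z^2+z^3=x$, and put
\[
f(c,x)=2\sqrt c+z(x),\qquad U(x)=2z+\tfrac32z^2 .
\]
We have $z'=1/(2z+3z^2)>0$, $z''<0$, $z'(0+)=\infty$ and $z\le\sqrt x$. Also $\rho(1/2)=2<\delta$. So Assumption \ref{assu} holds with $\gamma=1/2$, and so do the Inada and Hessian conditions of Tian and Zhu.

Differentiation gives $U'=1/z$, so $U$ is concave, and
\[
-U'/U''=2z^2+3z^3\le3x<g(x).
\]
The three terms on the right of (\ref{eq:HJB}) are therefore $z+\frac32z^2$, $2z$ and $3z+3z^2$. Their sum is $6z+\frac92z^2=\delta U$, so $U\in\cS$. But $U(x)\sim\frac32x^{2/3}$ at infinity, whereas $V(x)=O(x^{1/2})$. Hence $U\ne V$. Here $\alpha=2/3$, so $o(x^\alpha)$ cannot be replaced by $O(x^\alpha)$ in Theorem \ref{thm:main}(c).

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{assu}, concavity and a positive risk premium keep the optimal stock position locally bounded away from zero. Smoothness of the value function then follows from an ordinary differential equation, with no study of the constrained region. The same construction shows that the value function is the smallest element of $\cS$, and that it is the only one precisely when $\delta>r+(\mu-r)g'(\infty)$.

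\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

Define
\[
\cG^{c,\pi}w=\tfrac12\sigma^2\pi^2w''+(\beta\pi+rx-c)w'-\delta w,\qquad \cL^{c,\pi}w=\cG^{c,\pi}w+f(c,x).
\]
Equation (\ref{eq:HJB}) says that the maximum of $\cL^{c,\pi}U(x)$ over $c\ge0$, $\pi\le g(x)$ is zero. We call a $C^2$ function $v$ a \emph{supersolution} on an interval if $\cL^{c,\pi}v\le0$ there for all such $(c,\pi)$.

We use two standard facts. The first is in Rockafellar (1970, Theorems 10.6, 10.8, 10.9 and 24.5), and the second is Lebesgue's theorem on monotone functions.
\begin{itemize}
\item A locally uniformly bounded sequence of concave functions on an open interval has a pointwise convergent subsequence. If differentiable concave functions $u_n$ converge pointwise to a finite $W$, then the convergence is locally uniform and the $u_n'$ are locally uniformly bounded. If also $x_n\to x$ inside the interval, every limit point of $u_n'(x_n)$ is a supergradient of $W$ at $x$.
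\item The right derivative $W'$ of a concave function, which is nonincreasing and right-continuous, has a derivative $W''$ almost everywhere, and $W''$ is locally integrable.
\end{itemize}

\begin{lemma}\label{lem:comp}
Let $u,v\in C([a,b])\cap C^2((a,b))$ with $u\le v$ at $a$ and $b$. Suppose that for each $x\in(a,b)$ there is $(c,\pi)$ with $\cL^{c,\pi}u(x)\ge0\ge\cL^{c,\pi}v(x)$. Then $u\le v$ on $[a,b]$.
\end{lemma}

\pf At a positive interior maximum of $u-v$ we would have $\cL^{c,\pi}u-\cL^{c,\pi}v\le-\delta(u-v)<0$. \done

\begin{lemma}\label{lem:barrier}
For all $c\ge0$ and all $\pi$, we have $\cG^{c,\pi}x^\alpha\le0$ on $(0,\infty)$. For each $\varepsilon>0$ there is $K_\varepsilon>0$ such that $\varepsilon+Kx^\gamma$ is a supersolution on $(0,\infty)$ whenever $K\ge K_\varepsilon$.
\end{lemma}

\pf Maximizing over $\pi\in\mathbb R$ gives $\cG^{c,\pi}x^\nu\le(\rho(\nu)-\delta)x^\nu-\nu cx^{\nu-1}$, which proves the first claim. By continuity at the origin and the growth bound, $f\le\delta\varepsilon+M_\varepsilon(c^\gamma+x^\gamma)$ for some $M_\varepsilon$. Since $c^\gamma\le x^\gamma+\gamma cx^{\gamma-1}$,
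\[
\cL^{c,\pi}(\varepsilon+Kx^\gamma)\le\big[2M_\varepsilon-K(\delta-\rho(\gamma))\big]x^\gamma+(M_\varepsilon-K)\gamma cx^{\gamma-1}.
\]
This is nonpositive for large $K$. \done

For integers $n\ge\max(2,\beta,1/L)$, put $\Gamma_n(x)=[0,rx+n]\times[1/n,g(x)]$. The \emph{truncated equation} is
\begin{equation}\label{eq:trunc}
\max_{(c,\pi)\in\Gamma_n(x)}\cL^{c,\pi}w(x)=0 .
\end{equation}
Dividing by $\frac12\sigma^2\pi^2$ shows that it is equivalent to $w''=F_n(x,w,w')$, where
\[
F_n(x,u,q)=\min_{(c,\pi)\in\Gamma_n(x)}\frac{2\,[\delta u-f(c,x)-(\beta\pi+rx-c)q]}{\sigma^2\pi^2}.
\]
Write $c=s(rx+n)$ and $\pi=(1-t)/n+tg(x)$ with $(s,t)\in[0,1]^2$. Then $F_n$ is seen to be continuous on $[0,\infty)\times\mathbb R^2$, increasing in $u$, and globally Lipschitz in $(u,q)$, uniformly for bounded $x$. It is also locally Lipschitz on $(0,\infty)\times\mathbb R^2$, because the functions $x\mapsto f(s(rx+n),x)$ are concave and locally bounded uniformly in $s$.

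\begin{lemma}\label{lem:shoot}
Let $w^s$ solve (\ref{eq:trunc}) on $[0,n]$ with $w^s(0)=0$ and $(w^s)'(0)=s$. For each $x\in(0,n]$, the map $s\mapsto w^s(x)$ is an increasing bijection of $\mathbb R$. The solution $w_n$ with $w_n(0)=w_n(n)=0$ is concave, and hence nonnegative.
\end{lemma}

\pf By the Lipschitz property, with constant $\Lambda$ say, $w^s$ exists on $[0,n]$, is unique and depends continuously on $s$. Let $s>t$ and $D=w^s-w^t$. As long as $D'>0$ we have $D\ge0$, and so $D''\ge-\Lambda D'$. Hence $D'\ge(s-t)e^{-\Lambda x}$ on all of $[0,n]$. This proves the first claim.

Suppose $w_n$ is not concave. Its concave envelope is affine on each component $(a,b)$ of the set where it exceeds $w_n$. So there is an affine function $\ell\ge w_n$ on $[0,n]$, equal to $w_n$ at $a$ and $b$ and larger in between. We claim that, for $y=a$ and $y=b$,
\begin{equation}\label{eq:chord}
\cL^{c,\pi}\ell(y)\ge0\quad\text{for some }(c,\pi)\in\Gamma_n(y).
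\end{equation}
If $0<y<n$, then $w_n'(y)=\ell'$ and $w_n''(y)\le0$, so a maximizer in (\ref{eq:trunc}) will do. If $y\in\{0,n\}$, then $\ell(y)=0$, and the control $(ry+\beta/n,\,1/n)$ gives $\cL^{c,\pi}\ell(y)=f(c,y)\ge0$.

The function $(y,c,\pi)\mapsto\cL^{c,\pi}\ell(y)$ is concave, and the set $\{(y,c,\pi):(c,\pi)\in\Gamma_n(y)\}$ is convex. Hence (\ref{eq:chord}) holds for all $y\in[a,b]$. Lemma \ref{lem:comp} gives $\ell\le w_n$ on $[a,b]$, a contradiction. \done

The next proposition is the core of the proof.

\begin{Prop}\label{prop:limit}
For infinitely many $n$, let $u_n$ be a nonnegative concave solution of (\ref{eq:trunc}) on $[0,n]$ with $u_n(0)=0$. Suppose that $u_n$ converges pointwise to a finite function $W$. Then $W\in C^2((0,\infty))$, $W'>0$, and $W$ solves (\ref{eq:HJB}). On each compact interval of $(0,\infty)$, we have $W''=F_k(x,W,W')$ for all large $k$.
\end{Prop}

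\pf The function $W$ is concave and nonnegative, hence nondecreasing. Let $W'$ be its right derivative.

\step{1} At every point where $W''$ exists,
\begin{equation}\label{eq:super}
\cL^{c,\pi}W\le0\qquad\text{for all }c\ge0\text{ and }0<\pi\le L .
\end{equation}

Fix such $(c,\pi)$, and let $0<a<b$ be points where $W$ is differentiable. For large $n$ we have $\cL^{c,\pi}u_n\le0$ on $[a,b]$. Integrating and using bounded convergence, we get
\[
\tfrac12\sigma^2\pi^2\,[W'(b)-W'(a)]+\int_a^b\big[(\beta\pi+rx-c)W'-\delta W+f(c,x)\big]dx\le0 .
\]
Divide by $b-a$ and let $b\downarrow a$.

\step{2} $W'>0$.

Otherwise $W$ equals a constant $A$ on some $[a,\infty)$ with $a>0$. Fix $b>a$, and put $\bar c=\beta g(b)+(r+\delta)b$. Let $q>0$ be the right derivative of $f(\cdot,b)$ at $\bar c$. By (\ref{eq:super}), $f(\bar c,b)\le\delta A$. Therefore
\[
f(c,x)\le f(c,b)\le\delta A+q(c-\bar c)\qquad\text{for }c\ge0,\ 0\le x\le b .
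\]
Let $\ell(x)=A-q(b-x)$. Taking $c=0$ above shows that $\ell(0)\ge0$. Moreover $\ell$ is a supersolution on $[0,b]$, because $\cG^{c,\pi}\ell\le q(\bar c-c)-\delta A$ there. Lemma \ref{lem:comp} gives $u_n\le\ell+|u_n(b)-A|$ on $[0,b]$. Thus $W(a)\le\ell(a)<A$, a contradiction.

\step{3} Inequality (\ref{eq:key}) holds.

Suppose that $\delta W(x_0)\le f(c,x_0)+(rx_0-c)q$ for some $x_0>0$, $c\ge0$ and supergradient $q$ at $x_0$. Consider $x$ near $x_0$, to the left if $rx_0\ge c$ and to the right otherwise. By concavity, $(rx_0-c)W'(x)\ge(rx_0-c)q$ on that side. Hence
\begin{align*}
-\cL^{c,0}W(x)&=\delta W(x)-f(c,x)-(rx-c)W'(x)\\
&\le\delta[W(x)-W(x_0)]-[f(c,x)-f(c,x_0)]-r(x-x_0)W'(x)\\
&\le C|x-x_0|
\end{align*}
for some $C>0$, since the concave functions $W$ and $f(c,\cdot)$ are Lipschitz near $x_0$. So (\ref{eq:super}) gives, for almost all such $x$ and all $0<\pi\le L$,
\[
\tfrac12\sigma^2\pi^2W''(x)+\beta\pi W'(x)\le C|x-x_0| .
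\]
By Step 2, $W'$ is bounded away from zero near $x_0$. We may therefore take $\pi=2C|x-x_0|/(\beta W'(x))$ for $x$ close enough to $x_0$. This yields
\[
-W''(x)\ge\frac{\beta^2W'(x)^2}{2\sigma^2C\,|x-x_0|},
\]
which contradicts the local integrability of $W''$.

\step{4} For each compact interval $J\subset(0,\infty)$ there is $m$ such that, for $n\ge m$ and $x\in J$, every maximizer in (\ref{eq:trunc}) for $u_n$ lies in $\Gamma_m(x)$.

Otherwise, along a subsequence, there are points $x_n\to x_0\in J$ and maximizers $(c_n,\pi_n)$ at $x_n$ with $c_n\to\infty$ or $\pi_n\to0$. We may assume that $u_n'(x_n)$ tends to a supergradient $q$ of $W$ at $x_0$. By Step 2, $q>0$. Since $u_n''\le0$,
\[
0\le\delta u_n(x_n)\le f(c_n,x_n)+(\beta\pi_n+rx_n-c_n)\,u_n'(x_n).
\]
As $\pi_n$ is bounded and $f$ grows sublinearly, $c_n$ is bounded. So $\pi_n\to0$, and we may assume $c_n\to c$. In the limit, $\delta W(x_0)\le f(c,x_0)+(rx_0-c)q$, contrary to Step 3.

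\step{5} We pass to the limit.

Fix $k\ge m$. For $n\ge k$ we have $\Gamma_m\subset\Gamma_k\subset\Gamma_n$, so Step 4 gives $u_n''=F_k(x,u_n,u_n')$ on $J$. By bounded convergence,
\[
W'(b)-W'(a)=\int_a^bF_k(x,W,W')\,dx
\]
for points $a,b\in J$ where $W$ is differentiable. By right-continuity this holds for all $a,b$ inside $J$. Thus $W'$ is continuous, and so is the integrand. As $J$ is arbitrary, $W\in C^2((0,\infty))$, and $W''=F_k(x,W,W')$ on $J$.

Since $k\ge m$ is arbitrary, the maximum of $\cL^{c,\pi}W$ over $c\ge0$ and $0<\pi\le g(x)$ is attained and equals zero. For $\pi\le0$ we have $\cL^{c,\pi}W\le\cL^{c,0}W\le0$, by $W''\le0<W'$ and continuity in $\pi$. So $W$ solves (\ref{eq:HJB}). \done

\noindent\textbf{Proof of Theorem \ref{thm:main}:}

\step{1} We construct an element $W$ of $\cS$.

Take $w_n$ from Lemma \ref{lem:shoot}. Since $\Gamma_n\subset\Gamma_{n+1}$, Lemmas \ref{lem:comp} and \ref{lem:barrier} give
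\[
0\le w_n\le w_{n+1}\le\varepsilon+K_\varepsilon x^\gamma\quad\text{on }[0,n],\text{ for every }\varepsilon>0 .
\]
So $w_n$ increases to a concave function $W$ with $W(0+)=W(0)=0$ and $W=O(x^\gamma)$ at infinity. By Proposition \ref{prop:limit}, $W\in\cS$, $W'>0$, and $W''$ is locally Lipschitz.

\step{2} $W''<0$.

Suppose $W''(x_0)=0$. Let $\ell$ be the tangent line at $x_0$, with slope $q>0$. The function $h(x)=\max_{c\ge0,\,\pi\le g(x)}\cL^{c,\pi}\ell(x)$ is concave on $[0,\infty)$ and vanishes at $x_0$. So $h\le0$ on $[0,x_0]$ or on $[x_0,\infty)$, and on that side $F_k(x,\ell,q)\ge0$ for all $k$.

Put $D=\ell-W$. On any compact interval of $(0,\infty)$ on that side, taking $k$ large gives
\[
0\le D''\le F_k(x,\ell,q)-F_k(x,W,W')\le\Lambda(|D|+|D'|)
\]
for some $\Lambda$. As $D(x_0)=D'(x_0)=0$, Gronwall's inequality shows that $W=\ell$ on that whole side. On $[x_0,\infty)$ this contradicts $W=O(x^\gamma)$. On $[0,x_0]$ it gives $\ell(0)=0$, so $h(0)\ge\beta Lq>0$, again a contradiction.

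\step{3} $V\le W$.

Let $x\ge0$, $(c,\pi)\in\cA(x)$ and $\varepsilon>0$. The process $Y_t=X_t+\varepsilon e^{rt}$ solves (\ref{eq:wealth}) from $x+\varepsilon$ with the same controls. It satisfies $Y_t\ge\varepsilon$ and $\pi_t\le g(Y_t)$. By It\^o's formula and (\ref{eq:HJB}),
\[
e^{-\delta t}W(Y_t)+\int_0^te^{-\delta s}f(c_s,Y_s)\,ds
\]
is a nonnegative local supermartingale, hence a supermartingale. Since $f(c_s,X_s)\le f(c_s,Y_s)$, we obtain $V(x)\le W(x+\varepsilon)$. Let $\varepsilon\downarrow0$. In particular $V(0)=0$, and the zero strategy is optimal at $x=0$.

\step{4} The feedback controls $c^*,\pi^*$, defined with $W$ in place of $V$, are admissible.

Let $x>0$. On $(0,\infty)$, the function $\pi^*$ is positive and locally Lipschitz, and the drift $b^*(y)=\beta\pi^*(y)+ry-c^*(y)$ is continuous. Let $\phi\in C^2((0,\infty))$ satisfy $\phi'(y)=\exp\big(-\int_1^y2b^*/(\sigma\pi^*)^2\big)$. The substitution $Z=\phi(X)$ turns the closed-loop equation into
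\[
dZ_t=(\sigma\pi^*\phi')(\phi^{-1}(Z_t))\,dB_t ,
\]
whose coefficient is locally Lipschitz. So there is a unique strong solution $X$ up to $\tau=\lim\tau_n$, where $\tau_n$ is the exit time from $(1/n,n)$ and $n>\max(x,1/x)$.

By Lemma \ref{lem:barrier}, the process $e^{-\delta t}X_t^\alpha$ stopped at $\tau_n$ is a bounded supermartingale. The maximal inequality gives $P(\sup_{t<\tau}e^{-\delta t}X_t^\alpha>\lambda)\le x^\alpha/\lambda$ for all $\lambda>0$. Thus, almost surely on $\{\tau<\infty\}$, both $X$ and $\pi^*(X)\in(0,g(X)]$ are bounded on $[0,\tau)$. On that event the integrals in (\ref{eq:wealth}) that do not involve $c^*$ converge as $t\uparrow\tau$. Since $X>0$, it follows that $\int_0^\tau c^*(X_t)\,dt<\infty$. So $X$ has a finite limit at $\tau$, and this limit is $0$ because $X_{\tau_n}\in\{1/n,n\}$. Setting $X=c=\pi=0$ from $\tau$ on gives a strong solution for all time and a strategy in $\cA(x)$.

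\step{5} This strategy is optimal, and $V=W$.

The controls $c^*,\pi^*$ attain the maxima in (\ref{eq:HJB}). Apply It\^o's formula up to $t\wedge\tau_n$, where all integrands are bounded, and let $t\to\infty$:
\[
W(x)=\E\int_0^{\tau_n}e^{-\delta t}f(c^*(X_t),X_t)\,dt+\E\big[e^{-\delta\tau_n}W(X_{\tau_n});\,\tau_n<\infty\big].
\]
We have $W(X_{\tau_n})\le W(1/n)+n^{-\alpha}W(n)X_{\tau_n}^\alpha$. By the supermartingale property in Step 4, the last expectation is at most $W(1/n)+n^{-\alpha}W(n)x^\alpha$. This tends to zero because $W(0+)=0$ and $\gamma<\alpha$. So the strategy earns at least $W(x)$. With Step 3, this proves (a) and (b).

\step{6} We prove (c).

Let $U\in\cS$. Then $U'\ge0$, since otherwise the maximum over $c$ in (\ref{eq:HJB}) would be infinite. So $U\ge0$, and Lemma \ref{lem:comp} gives $U\ge w_n$ on $[0,n]$. Hence $U\ge V$.

Now let $\psi(x)=x^\alpha$ and suppose $U=o(\psi)$. For $\varepsilon>0$, the function $V+\varepsilon\psi$ is a supersolution, because $\cG^{c,\pi}\psi\le0$. It is at least $U$ at $0$ and at all large $x$. Lemma \ref{lem:comp} gives $U\le V+\varepsilon\psi$ everywhere. Letting $\varepsilon\downarrow0$ gives $U=V$. \done

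\noindent\textbf{Proof of Theorem \ref{thm:unique}:}

\medskip\noindent\textbf{Case 1:} $\delta>r+\beta\kappa$.

Let $U\in\cS$ and $\zeta=\lim_{x\to\infty}U'(x)\ge0$. If $\zeta>0$, then (\ref{eq:HJB}) and $U''\le0$ give
\[
\delta U(x)\le(\beta g(x)+rx)U'(x)+M(1+x^\gamma)+\max_{c\ge0}(Mc^\gamma-\zeta c).
\]
Dividing by $x$ and letting $x\to\infty$ gives $\delta\le\beta\kappa+r$, which is false. So $\zeta=0$ and $U=o(x)$.

Choose $C>0$ with $\beta g(x)+(r-\delta)x\le\delta C$ for all $x\ge0$. Then $\psi(x)=x+C$ satisfies $\cG^{c,\pi}\psi\le0$ for $c\ge0$ and $\pi\le g(x)$. Step 6 above, with this $\psi$, gives $U=V$.

\medskip\noindent\textbf{Case 2:} $\delta\le r+\beta\kappa$.

Fix $A>V(1)$. By Lemma \ref{lem:shoot}, (\ref{eq:trunc}) has a solution $u_n$ on $[0,n]$ with $u_n(0)=0$ and $u_n(1)=A$. Since $A>w_n(1)$, the same lemma gives $u_n\ge w_n\ge0$.

We claim that $u_n$ is concave. The proof of Lemma \ref{lem:shoot} used the boundary value at $n$ only to obtain (\ref{eq:chord}) at $y=b=n$. We obtain it instead from a control $(c,\pi)$ that satisfies (\ref{eq:chord}) at $y=a$. Put $d=n-a$ and $q=\ell'$.
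\begin{itemize}
\item If $q\ge0$, use $(c,\pi+\kappa d)$. It lies in $\Gamma_n(n)$ because $g(n)\ge g(a)+\kappa d$ by concavity, and
\[
\cL^{c,\pi+\kappa d}\ell(n)\ge\cL^{c,\pi}\ell(a)+(r+\beta\kappa-\delta)qd\ge0 .
\]
\item If $q<0$, use $(c+rd,\pi)\in\Gamma_n(n)$, for which $\cL^{c+rd,\pi}\ell(n)\ge\cL^{c,\pi}\ell(a)-\delta qd\ge0$.
\end{itemize}
This proves the claim.

Concavity gives $u_n(x)\le Ax$ on $[1,n]$. Lemmas \ref{lem:comp} and \ref{lem:barrier} give $u_n\le\varepsilon+\max(K_\varepsilon,A)x^\gamma$ on $[0,1]$, for every $\varepsilon>0$. So a subsequence converges pointwise to a concave function $U$ with $U(0+)=U(0)=0$ and $U(1)=A$. By Proposition \ref{prop:limit}, $U\in\cS$. \done

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Alvarez, O., J.-M. Lasry, and P.-L. Lions (1997): ``Convex viscosity solutions and state constraints,'' \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 76, 265--288.
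\item Davis, M. H. A., and A. R. Norman (1990): ``Portfolio selection with transaction costs,'' \emph{Mathematics of Operations Research}, 15, 676--713.
\item Federico, S., P. Gassiat, and F. Gozzi (2015): ``Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation,'' \emph{Finance and Stochastics}, 19, 415--448.
\item Herdegen, M., D. Hobson, and J. Jerome (2021): ``An elementary approach to the Merton problem,'' \emph{Mathematical Finance}, 31, 1218--1239.
\item Hosoya, Y. (2022): ``On the fragility of the basis on the Hamilton-Jacobi-Bellman equation in economic dynamics,'' arXiv:2203.10595.
\item Krylov, N. V. (1980): \emph{Controlled Diffusion Processes}. Springer.
\item Merton, R. C. (1971): ``Optimum consumption and portfolio rules in a continuous-time model,'' \emph{Journal of Economic Theory}, 3, 373--413.
\item Rockafellar, R. T. (1970): \emph{Convex Analysis}. Princeton University Press.
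\item Strulovici, B., and M. Szydlowski (2015): ``On the smoothness of value functions and the existence of optimal strategies in diffusion models,'' \emph{Journal of Economic Theory}, 159, 1016--1055.
\item Tian, D., W. Tian, J. Zhou, and Z. Zhu (2025): ``Optimal comfortable consumption under Epstein-Zin utility,'' arXiv:2502.15138.
\item Tian, W., and Z. Zhu (2022): ``Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint,'' arXiv:2210.01016.
\item Xu, Z. Q., and F. Yi (2016): ``An optimal consumption-investment model with constraint on consumption,'' \emph{Mathematical Control and Related Fields}, 6, 517--534.
\item Zariphopoulou, T. (1994): ``Consumption-investment models with constraints,'' \emph{SIAM Journal on Control and Optimization}, 32, 59--85.
\item Zvonkin, A. K. (1974): ``A transformation of the phase space of a diffusion process that removes the drift,'' \emph{Mathematics of the USSR-Sbornik}, 22, 129--149.
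\end{list}

\end{document}
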